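# Order-optimal approximation of the Pareto front of convex hierarchical multi-criteria bi-level problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In hierarchical multi-criteria optimization, $L$ lower level objectives take strict priority over $U$ upper level objectives, as physical dose does over linear energy transfer in proton therapy planning. We determine how many plans are needed so that their convex combinations reach every hierarchically efficient outcome, up to $\alpha$ in the lower level and $\beta$ in the upper level.

We consider convex problems with objective values in $[0,1]$, fixed $L\ge2$ and $U\ge1$, and $0<\alpha\le\beta\le1/2$. The worst-case number of plans is of order $\alpha^{-(L-1)/2}\beta^{-(U-1)/2}$ if $U\ge2$, and of order $\alpha^{-(L-1)/2}\sqrt{\log(1/\beta)}$ if $U=1$. Thus the priority saves one dimension, and a single upper level objective is almost free. Dividing the upper level into further priority levels changes neither bound.

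We give algorithms that attain these orders in the number of exactly solved convex subproblems. For $U\ge2$, weighted sums suffice. We also show that the known two-stage approach admits no such guarantee, and that the known reduction approach can certify it only with $\Omega(\alpha^{-(L-1)/2}\beta^{-U/2})$ plans in the worst case.

**Short running title:** Optimal approximation of hierarchical Pareto fronts

**Keywords:** bi-level optimization, multi-criteria optimization, Pareto front approximation, sandwiching, complexity

## 1 Introduction

Multi-criteria radiotherapy planning works with a database of precomputed plans, which the planner explores by forming convex combinations [Monz et al., 2008]. Every plan in the database requires a large optimization run. The cost of the method is therefore governed by the number of plans needed to make every relevant compromise reachable.

For protons, linear energy transfer (LET) adds objectives that should be improved only where physical dose does not suffer. In [Unkelbach et al., 2016], this is done by reoptimizing a single plan. Schubert and Teichert made both steps multi-criterial [Schubert and Teichert, 2023]. For a plan set $X$, dose objectives $F=(F_1,\dots,F_L)$ and LET objectives $\phi=(\phi_1,\dots,\phi_U)$, they posed the hierarchical bi-level problem

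$$
\min_{x\in X}\ \phi(x)\quad\text{s.t.}\quad F(x)\le F(z^*),\qquad z^*\in\operatorname{argmin}\{F(z):z\in X\},\tag{1}
$$

where both minima are meant in the Pareto sense. Building on [Fliege and Vicente, 2006], they rewrote (1) as a single multi-criteria optimization (MCO) problem with a non-closed domination cone. They proposed two algorithms, a two-stage approach and a reduction approach with an approximating cone, and outlined an extension to more levels. They left open how well the computed plans represent the true front.

Without priorities, the corresponding question is well understood. A convex problem with $n$ objectives needs $\Theta(\delta^{-(n-1)/2})$ plans for accuracy $\delta$ in the worst case. This goes back to [Dudley, 1974] and [Bronshteyn and Ivanov, 1975]. Convergence rates of sandwiching and related adaptive algorithms are studied in [Rote, 1992], [Kamenev, 1992] and [Lammel and Küfer, 2023]. Approximation by convex combinations under multiplicative tolerances is treated in [Diakonikolas and Yannakakis, 2008] and [Helfrich et al., 2023].

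For one objective per priority level, [Hajieghrary et al., 2026] characterize the weights that reproduce the lexicographic optimum. With several objectives per level, we are not aware of any bound better than the one obtained by ignoring the priorities. The hierarchical front has dimension at most $L+U-2$, but this alone gives no bound, since the upper level values may jump arbitrarily along the lower level front.

We settle the question for convex problems with objective values in $[0,1]$ and fixed $L\ge2$, $U\ge1$. Let $0<\alpha\le\beta\le1/2$ be the tolerances of the lower and the upper level. We prove that the worst-case number of plans is of order

$$
\Lambda(\alpha,\beta)=
\begin{cases}
\alpha^{-(L-1)/2}\,\beta^{-(U-1)/2}, & U\ge2,\\[2pt]
\alpha^{-(L-1)/2}\,\sqrt{\log_2(1/\beta)}, & U=1,
\end{cases}\tag{2}
$$

and that this many convex subproblems suffice to find them. No smoothness is assumed. For $\alpha=\beta$, the exponent drops from $(L+U-1)/2$ to $(L+U-2)/2$. The lower level alone already requires $\alpha^{-(L-1)/2}$ plans, so one LET objective costs only the factor $\sqrt{\log(1/\beta)}$. Further priority levels within $\phi$ bring no further saving.

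The algorithm for $U\ge2$ rests on the observation that accuracy on a few slices of the weight space extends to all weights, provided that only hierarchically efficient outcomes matter. The case $U=1$ needs a volume argument. There we adapt the idea of [Arya et al., 2023] to count Macbeath regions [Macbeath, 1952] together with their polars.

Section 2 develops these two tools and the resulting algorithms. Section 3 proves the matching lower bounds and analyzes the two earlier approaches. Three auxiliary proofs are given in the appendix.

## 2 Materials and Methods

### 2.1 Terms and Definitions

Inequalities between vectors hold componentwise. We write $\mathbf 1$ for the all-ones vector, $\Delta_k$ for the simplex $\{w\in\mathbb R^k_{\ge0}:\sum_iw_i=1\}$, and $|\cdot|$, $|\cdot|_1$ for the Euclidean norm and the 1-norm. For a convex body $B=-B$, the polar is $B^\circ$ and the norm with unit ball $B$ is $\|\cdot\|_B$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $L$ and $U$. The following assumption holds throughout.

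**Assumption 2.1.** *The set $X$ is nonempty, compact and convex. The objectives $F_1,\dots,F_L$ and $\phi_1,\dots,\phi_U$ are continuous and convex with values in $[0,1]$. Further, $L\ge2$, $U\ge1$ and $0<\alpha\le\beta\le1/2$.*

Put $n=L+U$. The *outcome* of a plan $x$ is $(F(x),\phi(x))$. We write outcomes as $y=(l,u)$ and weights as $p=(w,v)$, with the lower level first. Let $Y$ be the set of all outcomes and let

$$D=F(X)+\mathbb R^L_{\ge0}.$$

The set $D$ is closed and convex. An outcome $(l,u)$ is weakly non-dominated in the lower level exactly if $l\in bnd(D)$. In that case some $w_0\in\Delta_L$ satisfies $w_0^Tl=\min_{a\in D}w_0^Ta$.

**Definition 2.1.** *A cone $C\subseteq\mathbb R^n$ is a priority cone if $\mathbb R^L_{>0}\times\mathbb R^U\subseteq C\subseteq\mathbb R^L_{\ge0}\times\mathbb R^U$. Its front $P_C$ consists of all $y\in Y$ for which no $y'\in Y\setminus\{y\}$ satisfies $y-y'\in C$.*

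The front of (1) belongs to the single level reduction cone of [Schubert and Teichert, 2023],

$$C_{SLR}=\{(l,u):\ l\in\mathbb R^L_{\ge0}\setminus\{0\},\ \text{ or }\ l=0\text{ and }u\in C_U\},$$

with $C_U=\mathbb R^U_{\ge0}$. Multi-level problems arise when $C_U$ is itself a cone of this form. All these are priority cones. We use only two immediate properties.

- **(P1)** Every $(l,u)\in P_C$ has $l\in bnd(D)$.
- **(P2)** If $y=(l,u)$ is the only outcome whose lower level part is at most $l$, then $y\in P_C$.

**Definition 2.2.** *A finite set $T\subset\mathbb R^n$ covers a point $y$ if some $z\in\operatorname{conv}T$ satisfies $z\le y+(\alpha\mathbf 1,\beta\mathbf 1)$. A finite set $S\subseteq X$ is an $(\alpha,\beta)$-representation if its outcomes cover every point of $P_C$.*

By convexity, the corresponding combination of plans has an outcome of at most $z$. A representation therefore lets the planner reach every point of the front within the tolerances. By the separation theorem, $T\ne\emptyset$ covers $y$ if and only if

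$$
\min_{z\in T}\,(w,v)^T(z-y)\le\alpha|w|_1+\beta|v|_1\qquad\text{for all }(w,v)\ge0.\tag{3}
$$

The cost of an algorithm is its number of *subproblems*. A subproblem is a convex optimization problem in one or two plans from $X$, and it is solved exactly. Polyhedral computations in the $n$-dimensional outcome space are not counted.

We need three standard facts. The first is from [Rockafellar, 1970, Section 23]. The second is in [Schneider, 2014, Section 2.3], and the third follows from John's ellipsoid theorem.

**Lemma 1.**

*i. Let $g$ be a closed proper convex function on $\mathbb R^L$, finite at $b$, and let $\tau>0$. The closed convex set*
$$\partial_\tau g(b)=\{\xi:\ g(a)\ge g(b)+\xi^T(a-b)-\tau\text{ for all }a\}$$
*has the support function $d\mapsto\inf_{t>0}(g(b+td)-g(b)+\tau)/t$.*

*ii. A convex body $Q\subset\mathbb R^L$ with centroid $\xi$ satisfies $Q-Q\subseteq(L+1)(Q-\xi)$.*

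*iii. A convex body $B=-B\subset\mathbb R^L$ satisfies $\operatorname{vol}(B)\operatorname{vol}(B^\circ)=\Omega(1)$.*

### 2.2 Theoretical properties of the hierarchical front

For $s\ge0$, define the weight slice

$$W_s=\Delta_L\times s\Delta_U.$$

It has dimension at most $n-2$, whereas the set of all normalized weights has dimension $n-1$. A finite nonempty subset $T$ of a compact set $Z$ is called *$\eta$-accurate for $Z$ on $W_s$* if

$$\min_{z\in T}p^Tz\le\min_{z\in Z}p^Tz+\eta\qquad\text{for all }p\in W_s.$$

The first theorem shows that logarithmically many slices control the whole front.

**Theorem 2.1.** *Let $\eta=\alpha/3$, $J=\lceil\log_2(2/\beta)\rceil$ and $s_j=2^j\eta$. Let $Z\subseteq[0,1]^n$ be compact, and let $T\subseteq Z$ be $\eta$-accurate for $Z$ on $W_{s_0},\dots,W_{s_J}$. Then $T$ covers every $y=(l,u)\in Z$ for which some $w_0\in\Delta_L$ satisfies*

$$w_0^Tl\le w_0^Tl'+\eta\qquad\text{for all }(l',u')\in Z.\tag{4}$$

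*Proof.* We verify (3) for a nonzero weight $(w,v)\ge0$.

Suppose first that $|v|_1<s_0|w|_1$, and scale so that $|w|_1=1$. Choose $v'\ge v$ with $|v'|_1=s_0$. Some $z\in T$ has $(w,v')^T(z-y)\le\eta$. Hence $(w,v)^T(z-y)\le\eta+s_0\le\alpha$.

Otherwise $v\ne0$. Let $j\le J$ be the largest index with $s_j|w|_1\le|v|_1$, and put $M=|v|_1/s_j\ge|w|_1$. Then

$$p=\frac1M\big(w+(M-|w|_1)w_0,\ v\big)\in W_{s_j},$$

so some $z=(l',u')\in T$ has $p^T(z-y)\le\eta$. Together with (4), this gives

$$(w,v)^T(z-y)=M\,p^T(z-y)+(M-|w|_1)\,w_0^T(l-l')\le(2M-|w|_1)\,\eta.$$

If $j<J$, then $M<2|w|_1$, and the right side is at most $\alpha|w|_1$. If $j=J$, it is at most $2\eta|v|_1/s_J\le\beta|v|_1$. $\square$

For $U\ge2$, the costs of the slices will form a geometric series. For $U=1$, all slices obey the same bound, and adding them loses a factor $\log(1/\beta)$. The rest of this section provides the tool that reduces this factor to its square root.

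Let $U=1$ and define

$$g(a)=\min\{\phi(x):x\in X,\ F(x)\le a\},$$

with $g=+\infty$ outside $D$. This function is closed, convex and non-increasing in every coordinate, and $0\le g\le1$ on $D$. For $t>0$ and $b\in D+t\mathbf 1$, put

$$
h_t(b)=g(b-t\mathbf 1)+\frac\beta\alpha t,\qquad
B_t(b)=\{d\in\mathbb R^L:\ g(b+d)+g(b-d)\le2h_t(b)\}.\tag{5}
$$

The set $B_t(b)$ is closed, convex and symmetric. It contains $[-t,t]^L$ by monotonicity, and it is bounded because $D\subseteq\mathbb R^L_{\ge0}$. Geometrically, $b+B_t(b)$ is the projection of the Macbeath region of the epigraph of $g$ at $(b,h_t(b))$.

**Lemma 2.** *Let $b\in D+t\mathbf 1$, $d\in B_t(b)$ and $b+d\in D+2t\mathbf 1$.*

*i. We have $h_{2t}(b+d)\ge2h_t(b)-g(b-d)$.*

*ii. If $2d\in B_t(b)$, then $B_t(b)\subseteq2B_{2t}(b+d)$.*

*Proof.* The point $b-t\mathbf 1$ is the midpoint of $b+d-2t\mathbf 1$ and $b-d$. Convexity gives (i).

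For (ii), write $h=h_t(b)$. Since $g(b)\le h$ and $2d\in B_t(b)$,

$$2g(b-d)\le g(b)+g(b-2d)\le3h-g(b+2d).$$

By (i), it follows that $2h_{2t}(b+d)\ge h+g(b+2d)$. Let $e\in B_t(b)$. The points $b+d\pm e/2$ are the midpoints of $b+2d$ and $b\pm e$. Thus

$$g(b+d+e/2)+g(b+d-e/2)\le g(b+2d)+h\le2h_{2t}(b+d).\qquad\square$$

Only few points near the lower level front can be separated with respect to these regions.

**Theorem 2.2.** *Let $U=1$ and $\eta=\alpha/9$. Let $b_1,\dots,b_N\in[0,2]^L$ satisfy*

$$b_i-8\eta\mathbf 1\in D,\qquad b_i-9\eta\mathbf 1\notin int(D),\tag{6}$$

*and let $b_j-b_i\notin2^{-L}B_{4\eta}(b_i)$ whenever $i<j$. Then $N=O\big(\alpha^{-(L-1)/2}\sqrt{\log_2(1/\beta)}\big)$.*

*Proof.* Write $B_i=B_\eta(b_i)$ and $\theta=2^{-L-3}$. We bound both $\sum_i\operatorname{vol}(B_i)$ and $\sum_i1/\operatorname{vol}(B_i)$.

*Step 1: The sets $b_i+\theta B_i$ are pairwise disjoint.* Suppose that $a$ lies in the sets with indices $i<j$. It is the midpoint of $b_i\in D+8\eta\mathbf 1$ and $b_i+2(a-b_i)\in D$, so $a\in D+4\eta\mathbf 1$. Lemma 2(ii) gives $B_i,B_j\subseteq2B_{2\eta}(a)$. Hence $b_i-a$ and $b_j-a$ lie in $2\theta B_{2\eta}(a)$.

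Applying Lemma 2(ii) at $a$, with $t=2\eta$ and $d=b_i-a$, gives $B_{2\eta}(a)\subseteq2B_{4\eta}(b_i)$. Therefore $b_j-b_i\in8\theta B_{4\eta}(b_i)=2^{-L}B_{4\eta}(b_i)$, a contradiction.

*Step 2: The regions lie in a thin layer.* If $b_i\pm d\in D$, then $b_i+d\in[0,4]^L$ and

$$b_i+d-18\eta\mathbf 1\notin int(D).\tag{7}$$

Otherwise the midpoint of this point and $b_i-d$, which is $b_i-9\eta\mathbf 1$, would lie in $int(D)$. So every set $b_i+B_i$ is contained in

$$\{a\in D\cap[0,4]^L:\ a-18\eta\mathbf 1\notin int(D)\}.$$

This set meets each line parallel to $\mathbf 1$ in length $O(\eta)$. By Step 1,

$$\sum_i\operatorname{vol}(B_i)=O(\eta).\tag{8}$$

*Step 3: Each region has a large set of slopes.* Put

$$\tau_i=h_\eta(b_i)-g(b_i)\in[\beta/9,\ 1+\beta/9],\qquad Q_i=\partial_{\tau_i}g(b_i).$$

For $\xi\in Q_i$, insert $a=b_i+\eta\operatorname{sign}(\xi)$ into the definition of $Q_i$. Since $g(a)\le g(b_i-\eta\mathbf 1)\le g(b_i)+\tau_i$, we get

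$$|\xi|_1\le2\tau_i/\eta.\tag{9}$$

Next let $\|d\|_{B_i}=1$. By Lemma 1(i), the support function of $Q_i-Q_i$ at $d$ is the infimum over $t,t'>0$ of

$$\frac{g(b_i+td)-g(b_i)}{t}+\frac{g(b_i-t'd)-g(b_i)}{t'}+\frac{\tau_i}{t}+\frac{\tau_i}{t'}.$$

The two difference quotients are non-decreasing in $t$ and $t'$, and their sum is nonnegative. If $\min\{t,t'\}\le2$, the expression is therefore at least $\tau_i/2$. Otherwise the two quotients add up to more than $\tau_i$, because $2d\notin B_i$. Hence $Q_i-Q_i\supseteq\frac{\tau_i}2B_i^\circ$.

Let $\xi_i$ be the centroid of $Q_i$ and put $\kappa=1/(4L+4)$. Lemma 1(ii) gives $\xi_i+2\kappa\tau_iB_i^\circ\subseteq Q_i$. Define

$$Q_i'=\xi_i+\kappa\tau_iB_i^\circ.$$

Every $\xi\in Q_i'$ satisfies $\xi+\kappa\tau_iB_i^\circ\subseteq Q_i$. For the function $f(a)=g(a)-\xi^Ta$, this means

$$f(a)\ge f(b_i)-\tau_i+\kappa\tau_i\|a-b_i\|_{B_i}\qquad\text{for all }a.\tag{10}$$

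*Step 4: The slope sets have bounded overlap at each scale.* Fix $\tau>0$ and let $I=\{i:\tau\le\tau_i<2\tau\}$. Let $\xi$ lie in at least one $Q_i'$ with $i\in I$, and define $f$ as above. By (10), $f_*=\inf f$ is finite. Put $A=\{a:f(a)\le f_*+8\tau\}$. For every $i\in I$ with $\xi\in Q_i'$, we claim that

$$b_i+B_i\subseteq A\subseteq b_i+\frac9\kappa B_i.$$

For the first inclusion, (10) gives $f(b_i)\le f_*+\tau_i$. So every $d\in B_i$ satisfies

$$f(b_i+d)+f(b_i-d)\le2f(b_i)+2\tau_i\le2f_*+4\tau_i,$$

and hence $f(b_i+d)\le f_*+4\tau_i\le f_*+8\tau$. For the second inclusion, (10) and $f(b_i)\ge f_*$ give $\kappa\tau_i\|a-b_i\|_{B_i}\le8\tau+\tau_i\le9\tau_i$ for $a\in A$.

The corresponding sets $b_i+\theta B_i$ are thus disjoint subsets of $A$, each of volume at least $(\theta\kappa/9)^L\operatorname{vol}(A)$. So $\xi$ lies in $O(1)$ of the sets $Q_i'$ with $i\in I$.

*Step 5: Counting.* By (9) and Step 4,

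$$\sum_{i\in I}\operatorname{vol}(Q_i')=O\big((\tau/\eta)^L\big).$$

By Lemma 1(iii), $\operatorname{vol}(Q_i')=\Omega(\tau^L/\operatorname{vol}(B_i))$. Hence $\sum_{i\in I}1/\operatorname{vol}(B_i)=O(\eta^{-L})$. The range of the $\tau_i$ splits into $O(\log_2(1/\beta))$ such classes. The Cauchy–Schwarz inequality and (8) now yield

$$N^2\le\sum_i\operatorname{vol}(B_i)\cdot\sum_i\frac1{\operatorname{vol}(B_i)}=O\big(\eta^{1-L}\log_2(1/\beta)\big).\qquad\square$$

### 2.3 Solving the hierarchical bi-level problem

Both of our algorithms call the sandwiching algorithm (see [Bokrantz and Forsgren, 2013]) with its weights restricted to one slice. We use the following version, denoted $Sandwiching(Z,s,\eta)$, for a nonempty compact set $Z\subseteq[0,1]^n$.

Start with any $p_1\in W_s$. Whenever a weight $p_i$ has been chosen, compute a minimizer $y_i$ of $p_i^Ty$ over $Z$. For $i\ge2$, form the outer approximation and the gap

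$$
\mathcal O_i=\{z\in[0,1]^n:\ p_j^Tz\ge p_j^Ty_j\text{ for all }j<i\},\qquad
G_i=\max_{p\in W_s,\ z\in\mathcal O_i}\ \min_{j<i}\ p^T(y_j-z).
$$

If $G_i\le\eta$, return $\{y_1,\dots,y_{i-1}\}$. Otherwise let $(p_i,z_i)$ attain the maximum and continue. The gap can be found by one linear program per vertex of $\mathcal O_i$. For $Z=Y$, each $y_i$ costs one weighted sum problem, and we store the plan along with its outcome.

**Lemma 3.** *For $0\le s\le2$ and $0<\eta\le1$, $Sandwiching(Z,s,\eta)$ stops after*

$$O\big(\eta^{-(L-1)/2}(1+s/\eta)^{(U-1)/2}\big)$$

*minimizations. Its output is $\eta$-accurate for $Z$ on $W_s$.*

The proof adapts the packing argument behind the classical rates, and is given in the appendix.

#### 2.3.1 Slice approach

The first algorithm runs the subroutine on the slices of Theorem 2.1.

---

**Algorithm 1** Slice approach

**input:** a problem satisfying Assumption 2.1, tolerances $\alpha$ and $\beta$

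**output:** an $(\alpha,\beta)$-representation

1. Set $\eta\leftarrow\alpha/3$ and $J\leftarrow\lceil\log_2(2/\beta)\rceil$.
2. For $j=0,\dots,J$, run $Sandwiching(Y,2^j\eta,\eta)$.
3. Return all plans found.

---

**Theorem 2.3.** *The output of Algorithm 1 covers every outcome $(l,u)$ with $l\in bnd(D)$. The algorithm solves $O(\Lambda(\alpha,\beta))$ weighted sum problems if $U\ge2$, and $O(\alpha^{-(L-1)/2}\log_2(1/\beta))$ if $U=1$.*

*Proof.* We have $2^J\eta<4\eta/\beta\le2$, so Lemma 3 applies to every slice. Each outcome with $l\in bnd(D)$ satisfies (4) for $Z=Y$, and is covered by Theorem 2.1. The number of problems is

$$O\Big(\alpha^{-(L-1)/2}\sum_{j=0}^J2^{j(U-1)/2}\Big).$$

For $U\ge2$ the sum is $O(\beta^{-(U-1)/2})$, and for $U=1$ it equals $J+1$. $\square$

#### 2.3.2 Reflection approach

Now let $U=1$. The second algorithm covers a shifted copy of the lower level front by cross-polytopes inscribed in the regions (5). Given $b$, $h=h_{4\eta}(b)$ and $k\in\{1,\dots,L\}$, it solves the convex subproblem

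$$
\begin{aligned}
\max_{x^+,x^-\in X,\ d\in\mathbb R^L}\quad&d_k\\
\text{s.t.}\quad&F(x^+)\le b+d,\qquad F(x^-)\le b-d,\\
&\phi(x^+)+\phi(x^-)\le2h,\\
&d_1=\dots=d_{k-1}=0.
\end{aligned}\tag{11}
$$

Without the last line of constraints, the feasible vectors $d$ form exactly the set $B_{4\eta}(b)$. The following elementary lemma, proved in the appendix, shows that $L$ such problems determine this set up to a constant factor.

**Lemma 4.** *Let $B=-B\subset\mathbb R^L$ be a convex body. For $k=1,\dots,L$, let $d^k$ maximize $d_k$ over $\{d\in B:d_1=\dots=d_{k-1}=0\}$. Then $2^{-L}B\subseteq\operatorname{conv}\{\pm d^1,\dots,\pm d^L\}\subseteq B$.*

---

**Algorithm 2** Reflection approach

**input:** a problem satisfying Assumption 2.1 with $U=1$, tolerances $\alpha$ and $\beta$

**output:** an $(\alpha,\beta)$-representation

1. Set $\eta\leftarrow\alpha/9$. Let $S_0$ be the plans found by $Sandwiching(Y,0,\eta)$.
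2. Set $D_0\leftarrow\operatorname{conv}F(S_0)+\mathbb R^L_{\ge0}$ and $\Sigma\leftarrow(bnd(D_0)+8\eta\mathbf 1)\cap[0,2]^L$.
3. Set $S\leftarrow\emptyset$ and $V\leftarrow\emptyset$.
4. While there is a point $b\in\Sigma\setminus V$:
   - Compute $h=h_{4\eta}(b)$ by minimizing $\phi(x)$ subject to $F(x)\le b-4\eta\mathbf 1$.
   - For $k=1,\dots,L$, solve (11). Call the optimal vector $d^k$, and add both plans to $S$.
   - Add $b+\operatorname{conv}\{\pm d^1,\dots,\pm d^L\}$ to $V$.
5. Return $S$.

---

**Theorem 2.4.** *Let $U=1$. Algorithm 2 stops after $O(\Lambda(\alpha,\beta))$ subproblems. Its output covers every outcome $(l,u)$ with $l\in bnd(D)$.*

*Proof.* By Lemma 3 and separation, the first step costs $O(\alpha^{-(L-1)/2})$ subproblems and gives $D_0\subseteq D\subseteq D_0-\eta\mathbf 1$. Hence every $b\in\Sigma$ satisfies (6). By Lemma 4, the points chosen in the loop satisfy the separation condition of Theorem 2.2. So the loop runs $O(\Lambda(\alpha,\beta))$ times, with $L+1$ subproblems per pass.

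Let $\tilde g(a)$ be the least upper level value among those convex combinations of outcomes of $S$ whose lower level part is at most $a$. Then $\tilde g$ is convex and $\tilde g\ge g$. For a point $b$ chosen in the loop, (11) shows that

$$\tilde g(b+d)+\tilde g(b-d)\le2h_{4\eta}(b)\tag{12}$$

holds for $d=\pm d^k$. By convexity, it holds on the convex hull of these vectors.

Now let $(l,u)$ be an outcome with $l\in bnd(D)$. Since $l\notin int(D_0)$ and $l+\eta\mathbf 1\in D_0$, there is a $t\in[0,\eta]$ with $l+t\mathbf 1\in bnd(D_0)$. The point $a=l+(t+8\eta)\mathbf 1$ lies in $\Sigma$, and therefore in $V$ at termination. Write $a=b+d$ with $d$ in the cross-polytope of a chosen point $b$. By (12) and Lemma 2(i),

$$\tilde g(a)\le2h_{4\eta}(b)-g(b-d)\le h_{8\eta}(a)=g(l+t\mathbf 1)+\tfrac89\beta\le u+\beta.$$

As $a\le l+\alpha\mathbf 1$, the outcome $(l,u)$ is covered. $\square$

## 3 Results

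### 3.1 Worst-case complexity

We now show that the bounds of Section 2.3 cannot be improved.

**Theorem 3.1.** *Let $L\ge2$, $U\ge1$ and $0<\alpha\le\beta\le1/2$, and let $C$ be any priority cone.*

*i. For every problem satisfying Assumption 2.1, an $(\alpha,\beta)$-representation with $O(\Lambda(\alpha,\beta))$ plans can be computed with $O(\Lambda(\alpha,\beta))$ subproblems. For $U\ge2$, weighted sum problems suffice.*

*ii. There is such a problem, with linear objectives on a polytope, for which every $(\alpha,\beta)$-representation has $\Omega(\Lambda(\alpha,\beta))$ plans.*

In the problem of part (ii), if convex combinations of some plans form a representation, then so do the plans themselves. Hence any algorithm that assembles its output from solutions of subproblems needs $\Omega(\Lambda(\alpha,\beta))$ subproblems.

In all examples of this section, $X$ is a subset of $[0,1]^n$ and the objectives are the coordinates. We build them from the quadratic score of [Brier, 1950],

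$$q:\Delta_k\to[0,1]^k,\qquad q_i(w)=\tfrac12|w-e_i|^2,$$

where $e_i$ is the $i$-th unit vector. Expanding the squares shows that

$$a^T\big(q(\tilde w)-q(w)\big)=\tfrac12|\tilde w-a|^2-\tfrac12|w-a|^2\qquad\text{for }a,w,\tilde w\in\Delta_k.\tag{13}$$

In particular, $q(w)$ is the unique minimizer of $w^Tl$ over $\operatorname{conv}q(\Delta_k)$.

**Lemma 5.** *Let $X=\operatorname{conv}\{y_1,\dots,y_N\}$ and $\gamma>0$. Let $p_1,\dots,p_N$ satisfy $p_i^T(y_j-y_i)\ge3\gamma$ for all $j\ne i$. If $S\subseteq X$ contains for each $i$ a point $z$ with $p_i^T(z-y_i)\le\gamma$, then $S$ has at least $N$ elements.*

*Proof.* Fix one convex decomposition $z=\sum_j\mu_jy_j$ for each $z\in S$. The inequality $p_i^T(z-y_i)\le\gamma$ forces $\mu_i\ge2/3$, which can hold for only one $i$. $\square$

*Proof of Theorem 3.1.* Part (i) follows from (P1) and Theorems 2.3 and 2.4.

For (ii), we construct points $y_i\in[0,1]^n$ whose lower level parts are values of $q$ at pairwise distinct arguments. By (13) and (P2), all of them belong to the front of $X=\operatorname{conv}\{y_i\}$. We also construct weights $p_i=(w_i,v_i)\ge0$ with

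$$\alpha|w_i|_1+\beta|v_i|_1\le2\alpha,\qquad p_i^T(y_j-y_i)\ge6\alpha\quad\text{for }j\ne i.\tag{14}$$

By (3) and Lemma 5 with $\gamma=2\alpha$, every representation then has at least as many plans as there are points.

*The case $U\ge2$.* Take a $4\sqrt\alpha$-separated set of $\Omega(\alpha^{-(L-1)/2})$ points $w\in\Delta_L$. Take also a $4\sqrt\beta$-separated set of $\Omega(\beta^{-(U-1)/2})$ points $v\in\Delta_U$. Assign to each pair $(w,v)$ the point $(q(w),q(v))$ and the weight $(w,\frac\alpha\beta v)$. By (13), condition (14) holds even with $8\alpha$ in place of $6\alpha$. We can therefore perturb the arguments of the lower level parts within $\Delta_L$ so that they become pairwise distinct and (14) remains true.

*The case $U=1$.* If $\beta$ exceeds a constant $\beta_0=\beta_0(L)>0$, the points $(q(w),0)$ with weights $(w,0)$, for the separated set above, suffice. So let $\alpha\le\beta\le\beta_0$.

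Choose Euclidean coordinates on the affine hull of $\Delta_L$ in which $\Delta_L$ contains a cube $[-r,r]^{L-1}$, where $r=r(L)>0$. Put

$$k=\Big\lfloor\log_4\frac1{6\beta}\Big\rfloor,\qquad\sigma=\sqrt{12\alpha/k},\qquad R=k\sigma.$$

Then $R\sigma=12\alpha$ and $R^2=12\alpha k$. If $\beta_0$ is small enough, $k\ge1$ and $R\le r/4$. Consider all $w\in\Delta_L$ with coordinates

$$(4Rm+j\sigma,\ w'),\qquad 0\le m<\Big\lfloor\frac r{4R}\Big\rfloor,\quad1\le j\le k,\quad w'\in4\sqrt\alpha\,\mathbb Z^{L-2}\cap[-r,r]^{L-2},$$

where $m$ and $j$ are integers. For $L=2$, the part $w'$ is absent. The number of these points is

$$\Omega\Big(\frac kR\,\alpha^{-(L-2)/2}\Big)=\Omega\big(\sqrt k\,\alpha^{-(L-1)/2}\big)=\Omega(\Lambda(\alpha,\beta)).$$

Let $a\in\Delta_L$ arise from $w$ by decreasing the first coordinate by $R$. Assign to $w$ the point and the weight

$$y=(q(w),\ 4^{-j}),\qquad p=(a,\ 6\alpha4^j).$$

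The first condition in (14) holds because $6\beta4^j\le1$.

For the second, let $\tilde y$ be another point, with parameters $\tilde m,\tilde j,\tilde w'$. Let $t=4R(\tilde m-m)+(\tilde j-j)\sigma$ be the difference of the first coordinates. By (13),

$$p^T(\tilde y-y)=\tfrac12|\tilde w'-w'|^2+\tfrac12t^2+Rt+6\alpha\big(4^{\,j-\tilde j}-1\big).$$

There are four cases.

- If $\tilde m=m$ and $\tilde j=j$, then $\tilde w'\ne w'$, and the value is at least $8\alpha$.
- If $\tilde m=m$ and $\tilde j=j+i$ with $i\ge1$, it is at least $12\alpha i-6\alpha\ge6\alpha$.
- If $\tilde m=m$ and $\tilde j=j-i$ with $i\ge1$, it is at least $6\alpha(4^i-1-2i)\ge6\alpha$.
- If $\tilde m\ne m$, then $|t|\ge3R$, and the value is at least $\frac32R^2-6\alpha\ge12\alpha$.

This proves (14). $\square$

Definition 2.2 does not require the stored plans themselves to respect the priority. This can be added without changing the order, as we prove in the appendix.

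**Corollary 3.2.** *Under Assumption 2.1, the following holds for every priority cone $C$.*

*i. There exists an $(\alpha,\beta)$-representation with $O(\Lambda(\alpha,\beta))$ plans whose outcomes all lie in $P_C$.*

*ii. With $O(\Lambda(\alpha,\beta))$ subproblems, one can compute a representation with $O(\Lambda(\alpha,\beta))$ plans, none of which can be improved by more than $\alpha$ in all lower level objectives at once.*

### 3.2 Comparison with the two-stage and the reduction approach

We turn to the two algorithms of [Schubert and Teichert, 2023], for the front of problem (1).

The *two-stage approach* first solves finitely many weighted sum problems for $F$. It chooses the weights deterministically from the lower level values found so far. For each resulting plan $z$, it then approximates the front of $\phi$ subject to $F(x)\le F(z)$.

The *reduction approach* runs the sandwiching algorithm with a polyhedral cone that depends on a parameter $\epsilon$. We take $0<\epsilon\le1$. The dual cone is generated by $\Delta_L\times[0,\epsilon]^U$. With this normalization of the weights, stopping at quality $\delta$ certifies that the output $S$ satisfies

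$$\min_{x\in S}p^T(F(x),\phi(x))\le\min_{y\in Y}p^Ty+\delta\qquad\text{for all }p\in\Delta_L\times[0,\epsilon]^U.\tag{15}$$

**Theorem 3.3.** *Let $L\ge2$, $U\ge1$ and $0<\alpha\le\beta\le1/2$.*

*i. For every finite budget of the two-stage approach, there is a problem satisfying Assumption 2.1 for which its output is not an $(\alpha,\beta)$-representation.*

*ii. Suppose that $\epsilon\in(0,1]$ and $\delta>0$ are such that, for all problems satisfying Assumption 2.1, every set with (15) is an $(\alpha,\beta)$-representation. Then for one of these problems, every set with (15) has $\Omega(\alpha^{-(L-1)/2}\beta^{-U/2})$ plans.*

*Proof.* For (i), let the set of lower level values be $\operatorname{conv}q(\Delta_L)$. The first stage returns points $q(w_1),\dots,q(w_N)$. Choose $w^*\in\Delta_L$ different from all $w_i$, and put

$$X=\operatorname{conv}\big((q(\Delta_L)\times\{\mathbf 1\})\cup\{(q(w^*),0)\}\big).$$

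By (13), the only feasible outcome in the $i$-th problem of the second stage is $(q(w_i),\mathbf 1)$. The point $(q(w^*),0)$ of the front is thus missed by $1$ in every upper level objective.

For (ii), first let $X$ be the segment from $0$ to a point $y\ge0$, so that the front is $\{0\}$. The set $\{y\}$ satisfies (15) for $y=(\min\{1,\delta\}\mathbf 1,0)$ and for $y=(0,\min\{1,\delta/(U\epsilon)\}\mathbf 1)$. The hypothesis therefore implies

$$\delta\le\alpha,\qquad\delta\le U\epsilon\beta.$$

Now assign to $w\in\Delta_L$ and $v\in[0,1]^U$ the point and the weight

$$y=\Big(\tfrac12q(w)+\tfrac{\epsilon}{2U}|v|^2\mathbf 1,\ \tfrac1U(\mathbf 1-v)\Big)\in[0,1]^n,\qquad p=(w,\epsilon v).$$

For the point $\tilde y$ of another pair $(\tilde w,\tilde v)$, (13) gives

$$p^T(\tilde y-y)=\tfrac14|\tilde w-w|^2+\tfrac{\epsilon}{2U}|\tilde v-v|^2.$$

Let $w$ run through a maximal $\sqrt{12\delta}$-separated set and $v$ through a maximal $\sqrt{6U\delta/\epsilon}$-separated set. Let $X$ be the convex hull of the resulting points. By Lemma 5 with $\gamma=\delta$, every set with (15) has

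$$\Omega\big(\delta^{-(L-1)/2}(\epsilon/\delta)^{U/2}\big)=\Omega\big(\alpha^{-(L-1)/2}\beta^{-U/2}\big)$$

plans. $\square$

Thus no choice of $\epsilon$ lets the reduction approach certify a representation at the optimal worst-case cost. It loses a factor of order $\beta^{-1/2}$ for $U\ge2$, and of order $(\beta\log(1/\beta))^{-1/2}$ for $U=1$.

## 4 Discussion

For convex problems with $L\ge2$ and $\alpha\le\beta$, Theorem 3.1 gives the worst-case cost of a hierarchical front up to constant factors. It covers multi-level problems as well, with $U$ counting all objectives below the first priority level and $\beta$ as their common tolerance. Only the first level saves a dimension. The reason is visible in the lower bound examples, where the lower level value already determines the plan on the front, so that later priorities exclude nothing.

For treatment planning, the slice approach is a small change to existing software. It uses weighted sums only, and its slices can be processed in parallel. It also suggests a value for the parameter of the approximating cone: the largest ratio of upper to lower level weight that it uses is of order $\alpha/\beta$. Below this ratio it visits only a geometric sequence of ratios, and this is where it gains over the reduction approach.

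Our bounds concern the worst case with exact subproblem solutions, and their constants grow with $L$ and $U$. We have not tested the algorithms on clinical data, where the earlier approaches may perform much better than in Theorem 3.3. For $U=1$, the optimal order is attained with the constrained subproblems (11). Whether weighted sums alone can attain it remains open; Algorithm 1 comes within a factor $\sqrt{\log(1/\beta)}$. Non-convex objectives, for which convex combinations of plans carry no guarantee, are outside the scope of these results.

## References

[Arya et al., 2023] Arya, S., da Fonseca, G. D., and Mount, D. M. (2023). Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648.

[Bokrantz and Forsgren, 2013] Bokrantz, R. and Forsgren, A. (2013). An algorithm for approximating convex Pareto surfaces based on dual techniques. *INFORMS Journal on Computing*, 25(2):377–393.

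[Brier, 1950] Brier, G. W. (1950). Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78(1):1–3.

[Bronshteyn and Ivanov, 1975] Bronshteyn, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853.

[Diakonikolas and Yannakakis, 2008] Diakonikolas, I. and Yannakakis, M. (2008). Succinct approximate convex Pareto curves. In *Proceedings of the 19th ACM-SIAM Symposium on Discrete Algorithms*, pages 74–83.

[Dudley, 1974] Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10(3):227–236.

[Fliege and Vicente, 2006] Fliege, J. and Vicente, L. N. (2006). Multicriteria approach to bilevel optimization. *Journal of Optimization Theory and Applications*, 131(2):209–225.

[Hajieghrary et al., 2026] Hajieghrary, H., Walter, B., Shinde, C., Hurtado, M., and Lopez, J. (2026). Weight certificates for convex multi-objective MPC: geometric characterization, $\ell^1$ construction, and $\ell^2$ foreclosure. arXiv:2608.12520.

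[Helfrich et al., 2023] Helfrich, S., Ruzika, S., and Thielen, C. (2023). Efficiently constructing convex approximation sets in multiobjective optimization problems. arXiv:2305.15166.

[Kamenev, 1992] Kamenev, G. K. (1992). A class of adaptive algorithms for approximating convex bodies by polyhedra. *Computational Mathematics and Mathematical Physics*, 32(1):114–127.

[Lammel and Küfer, 2023] Lammel, I. and Küfer, K.-H. (2023). The convergence rate of the Sandwiching algorithm for convex bounded multiobjective optimization. Preprint, Optimization Online.

[Macbeath, 1952] Macbeath, A. M. (1952). A theorem on non-homogeneous lattices. *Annals of Mathematics*, 56:269–293.

[Monz et al., 2008] Monz, M., Küfer, K.-H., Bortfeld, T. R., and Thieke, C. (2008). Pareto navigation - algorithmic foundation of interactive multi-criteria IMRT planning. *Physics in Medicine and Biology*, 53:985–998.

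[Rockafellar, 1970] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

[Rote, 1992] Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361.

[Schneider, 2014] Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition.

[Schubert and Teichert, 2023] Schubert, M. and Teichert, K. (2023). Bi-level multi-criteria optimization to include linear energy transfer into proton treatment planning. Preprint.

[Unkelbach et al., 2016] Unkelbach, J., Botas, P., Giantsoudi, D., Gorissen, B. L., and Paganetti, H. (2016). Reoptimization of intensity modulated proton therapy plans based on linear energy transfer. *International Journal of Radiation Oncology, Biology, Physics*, 96(5):1097–1106.

## 5 Appendix

### 5.1 Proof of Lemma 3

*Proof.* Since $Z\subseteq\mathcal O_i$, the stopping rule implies $\eta$-accuracy. Also $G_i\le1+s\le3$. We fix $\gamma\in[\eta,3)$ and count the steps $i\ge2$ with $\gamma<G_i\le\frac32\gamma$. Call such a step of type A if $p_i^T(y_i-z_i)\le G_i/2$, and of type B otherwise. By the choice of $(p_i,z_i)$,

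$$p_i^T(y_k-z_i)\ge G_i\qquad\text{for all }k<i.\tag{16}$$

Let $j<i$ both be of type A. Then (16) gives $p_i^T(y_j-y_i)\ge G_i/2$, and the optimality of $y_j$ gives $p_j^T(y_i-y_j)\ge0$. Hence

$$(p_i-p_j)^T(y_j-y_i)\ge\gamma/2.$$

Let $j<i$ both be of type B. Since $z_i\in\mathcal O_i$, we have $p_j^T(z_i-z_j)\ge p_j^T(y_j-z_j)>G_j/2$. The pair $(p_i,z_j)$ was admissible in the definition of $G_j$, so some $k<j$ has $p_i^T(y_k-z_j)\le G_j$. With (16), this gives $p_i^T(z_j-z_i)\ge G_i-G_j$. Hence

$$(p_i-p_j)^T(z_j-z_i)\ge G_i-G_j/2\ge\gamma/4.$$

Each type thus yields a family of pairs $(p,y)\in W_s\times[0,1]^n$ such that $(p-p')^T(y'-y)\ge\gamma/4$ for any two members. Write $p=(w,s\hat v)$ with $\hat v\in\Delta_U$, and $y=(l,u)$. Let $\Pi$ denote the orthogonal projection onto $\mathbf 1^\perp$ in $\mathbb R^L$ or $\mathbb R^U$. Map each pair to

$$\big(w-\Pi l,\ \sqrt s\,(\hat v-\Pi u)\big).$$

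The difference of two images is $a+b$, where

$$a=\big(w-w',\ \sqrt s\,(\hat v-\hat v')\big),\qquad b=\big(\Pi(l'-l),\ \sqrt s\,\Pi(u'-u)\big).$$

As $w-w'$ and $\hat v-\hat v'$ are orthogonal to $\mathbf 1$, we have $a^Tb=(p-p')^T(y'-y)$. Therefore $|a+b|^2\ge4a^Tb\ge\gamma$.

The images lie in the product of an $(L-1)$-dimensional ball of radius $O(1)$ and a $(U-1)$-dimensional ball of radius $O(\sqrt s)$. Since they are $\sqrt\gamma$-separated and $\eta\le\gamma<3$, their number is $O(\gamma^{-(L-1)/2}(1+s/\eta)^{(U-1)/2})$. Summing over $\gamma=(3/2)^k\eta$ gives a geometric series, because $L\ge2$. $\square$

### 5.2 Proof of Lemma 4

*Proof.* The second inclusion is clear. For the first, let $r^1\in B$ and define recursively

$$\mu_k=r^k_k/d^k_k,\qquad r^{k+1}=r^k-\mu_kd^k.$$

Here $d^k_k>0$ because $0\in int(B)$. Suppose that $r^k\in2^{k-1}B$ and that its first $k-1$ coordinates vanish. The choice of $d^k$ and the symmetry of $B$ give $|\mu_k|\le2^{k-1}$. Hence $r^{k+1}\in2^kB$, and its first $k$ coordinates vanish. By induction $r^{L+1}=0$, so $r^1=\sum_k\mu_kd^k$ with $\sum_k|\mu_k|<2^L$. $\square$

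### 5.3 Proof of Corollary 3.2

*Proof.* For (i), assume $P_C\ne\emptyset$. Consider the problem whose feasible set $X'$ is the convex hull of the closure of $P_C$, with the coordinates as objectives. The lower level part of every point of $X'$ lies in $D$. By (P1), every point of $P_C$ is therefore weakly non-dominated in the lower level of the new problem.

Theorems 2.3 and 2.4 provide $O(\Lambda(\alpha,\beta))$ points of $X'$ that cover $P_C$ with tolerances $(\alpha/2,\beta/2)$. By Carathéodory's theorem, each is a convex combination of $n+1$ points in the closure of $P_C$. Replace each of those by a point of $P_C$ at distance at most $\alpha/2$.

For (ii) with $U=1$, every plan $x$ returned by Algorithm 2 satisfies $F(x)-2\alpha\mathbf 1\notin int(D)$, by (7). It suffices to run the algorithm with $\alpha/2$ in place of $\alpha$.

For (ii) with $U\ge2$, run Algorithm 1 with tolerances $(\alpha/4,\beta/4)$, and let $P$ be the convex hull of the outcomes found. Let $Z$ be the set of all $(l,u)\in P$ for which some $w\in\Delta_L$ satisfies

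$$w^Tl\le w^Tl'+\alpha/4\qquad\text{for all }(l',u')\in P.$$

Equivalently, $l-\frac\alpha4\mathbf 1$ is not an interior point of the polyhedron obtained by projecting $P$ to the lower level and adding $\mathbb R^L_{\ge0}$. So $Z$ is an explicitly known finite union of polytopes.

For every $y\in P_C$, some $z\in P$ satisfies $z\le y+(\frac\alpha4\mathbf 1,\frac\beta4\mathbf 1)$. The supporting weight $w_0$ of $y$ shows that $z\in Z$. Now run Algorithm 1 on $Z$ in place of $Y$, with tolerances $(3\alpha/4,3\beta/4)$. This requires no further optimization over $X$. Every point of $Z$ satisfies (4) with $\eta=\alpha/4$. By Theorem 2.1 and Lemma 3, we obtain $O(\Lambda(\alpha,\beta))$ points of $Z$ that cover $P_C$ with tolerances $(\alpha,\beta)$.

Each of these points $(l,u)$ corresponds to a convex combination of plans whose outcome is at most $(l,u)$. By Theorem 2.3, the first run ensures

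$$\min_{(l',u')\in P}w^Tl'\le\min_{a\in D}w^Ta+\alpha/4\qquad\text{for all }w\in\Delta_L.$$

Hence some $w\in\Delta_L$ satisfies $w^Tl\le\min_{a\in D}w^Ta+\alpha/2$, and no plan is better by more than $\alpha$ in all lower level objectives. $\square$
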